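# Sharp Battery Requirements for Optimal Node Deployment and Energy Provision in Wirelessly Powered Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Du, Xiao and Fischione studied a sensor network powered by one wireless charger. They state that the smallest deployment satisfying the average energy balance can run forever once the batteries reach a certain threshold. We show that their threshold is insufficient, and we replace it by one that is asymptotically sharp. For a given deployment, let $Q_0$ be the least battery capacity compatible with the average balance. Let $P$ be the number of slots that $Q_0$ lasts at the highest average drain, and $\eta$ the spare fraction of the charger's time. Full batteries holding $(1+\epsilon)Q_0$ plus three slots of peak consumption suffice whenever $\eta\ge 200P^4e^{-PI(\epsilon)}$, where $I$ is the Cramér function of the uniform distribution on $[-1,1]$. Conversely, for $P\ge3$ and $\eta\le 10^{-6}P^{-8}e^{-PI(\epsilon)}$, some networks need at least $(1+\epsilon-7/P)Q_0$ under every schedule. For a fixed deployment on $N$ regions with any margin, including zero, our randomized algorithm also needs only $3/2+2/N$ times the best possible capacity, plus $O(\sqrt{N\log N})$ slots of peak consumption.

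**Index Terms**—Wirelessly powered sensor networks, node placement, battery capacity, periodic scheduling, large deviations

## I. INTRODUCTION

Wireless energy transfer (WET) can keep a sensor network working without battery replacement. In a wirelessly powered sensor network (WPSN), an energy base station (eBS) points its beam at one region at a time. The other regions must live on stored energy until their turn comes. Thus, whether the network is immortal depends on the batteries as well as on the average power.

Du, Xiao and Fischione [1] posed the joint problem of node deployment, WET scheduling and node activation. Their greedy based deployment (GBD) algorithm finds the fewest nodes that satisfy the average energy balance. Their main result, Theorem 3, states that this deployment and two greedy scheduling rules solve the joint problem when the initial energies reach an explicit threshold.

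This raises the question of how large the batteries really must be. A small battery overflows when it is charged early and runs out when it is charged late. A minimal deployment leaves the eBS very little spare time to compensate for either. With one node per region, classical scheduling results [2]–[4] show that a battery holding two charges is enough. We determine when, and by how much, this factor of two can be reduced. In the notation of the abstract, our contributions are as follows:

- We give a three-region network that meets the threshold of [1] but cannot be kept alive with the GBD deployment by any schedule (Proposition 1).
- We prove that capacity $Q_0$ is necessary, and that $(1+\epsilon)Q_0$ plus three slots of peak consumption is sufficient if $\eta\ge200P^4e^{-PI(\epsilon)}$ (Theorem 1). The number of regions does not enter this condition.
- We prove that the exponent $PI(\epsilon)$ is exact (Theorem 2). With one node per region, the worst-case ratio of the required capacity to $Q_0$ is $1+I^{-1}(\ln(1/\eta)/P)+O(\sqrt{\ln P/P})$. As $P\to\infty$, it tends to $1$ if and only if $\ln(1/\eta)=o(P)$.
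- For a fixed deployment with any margin, we approximate the least capacity within a factor $3/2+2/N$, plus $O(\sqrt{N\log N})$ slots of peak consumption (Theorem 3).
- We obtain a corrected optimality theorem for the joint problem, and a version with enlarged batteries that applies to every feasible instance (Theorem 4).

Section II reviews earlier work, and Section III gives the model. Sections IV and V treat deployment and scheduling. Section VI evaluates the bound, and Section VII concludes. The proofs are in the Appendix.

## II. RELATED WORKS

Immortality under WET was studied for a mobile charger by Xie et al. [5]. We use the static-charger model of [1], from which we also take the average balance condition and the separation of deployment from scheduling.

With one node per region, the scheduling problem is a fixed-rate cup game, in which the water in a cup is the energy missing from a battery. Earliest-deadline-first scheduling [2], Tijdeman's chairman assignment [3] and Kuszmaul's analysis [4] bound the backlog by essentially two charges, even at full load. These bounds do not improve when a small margin is available.

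If every charge fills the battery, the problem becomes pinwheel scheduling. Kawamura [6] proved that density $5/6$ suffices for integer periods. For periods at least $m$, Fetik [7] proved that a margin of order $(\log m)^3/m$ suffices, and that no fixed multiple of $1/m$ does. The margin left by GBD is usually too small for these results, as Section IV explains. Exact pinwheel feasibility is NP-hard [8] and PSPACE-complete [9]. The approximation scheme of Kleinberg and Mishra [8] stretches the periods, which in our setting would require more transmit power.

The closest work to our algorithm is that of Kempe, Schulman and Tamuz [10, Section 6]. They give each target an independent random phase and match its evenly spaced visits to nearby slots. This yields nearly regular sequences when all $N$ frequencies are $O(\epsilon/\sqrt{N\log M})$, where $M$ is their common denominator. The use of random phases is theirs. For nearly equal frequencies, their condition has the same order as ours, with $M$ in the role of $1/\eta$. We remove the dependence on $N$ for arbitrary frequencies, find the exact exponent, prove a converse for all schedules, and compare the algorithm with the optimum of each instance.

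Our converse adapts the idea of Ordentlich, Regev and Weiss [11] of completing a partial covering by means of the Kakeya bound of [12]. The reflection used for Theorem 3 is modelled on an observation of Guruswami, Micciancio and Regev [13]: with probability at least one half, a random point lies at least half the covering radius away from a lattice.

**TABLE I.** Capacity guarantees for one node per region, common charge $a$, and largest drain $\bar d$

| Work | Sufficient margin | Capacity |
|---|---|---|
| [1] | $0$ | $\max\{N\bar d,a\}$ (false, see Proposition 1) |
| [2]–[4] | $0$ | about $2a$ |
| [7] | $O((\log P)^3/P)$ | $a$ |
| Theorem 1 | $200P^4e^{-PI(\epsilon)}$ | $(1+\epsilon)a+3\bar d$ |

## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $N$ regions, and region $i$ holds $x_i\ge1$ nodes. In each slot $t=0,1,\dots$, the eBS charges exactly one region, indicated by $y_i(t)=1$. Each node of that region receives $a_i=\alpha_i g(x_i)/x_i$. Here $\alpha_i>0$, and $g$ is concave with $g(1)=1$ and $0\le g'\le1$.

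Next, exactly one node in each region is active, indicated by $z_{ij}(t)=1$. Every node spends $c>0$, and the active node spends an additional $c_i>0$. With battery capacity $B$ and initial energies in $[0,B]$,

$$E_{ij}(t+1)=\min\{E_{ij}(t)+y_i(t)a_i,\;B\}-z_{ij}(t)c_i-c. \tag{1}$$

**Definition 1.** The WPSN is *immortal* if $E_{ij}(t)\ge0$ for all $i,j,t$. A deployment $\mathbf x$ is *sustainable with capacity $B$* if some schedule and some initial energies make it immortal. The infimum of such capacities is $B^*$.

Given $B$ and the initial energies, the joint problem of [1] is

$$\min_{\mathbf x,\mathbf y,\mathbf z}\ \sum_i x_i\quad\text{s.t. the WPSN is immortal.} \tag{2}$$

For a fixed deployment, define the average drain, the load and the *margin* by

$$d_i=c+\frac{c_i}{x_i},\qquad h_i=\frac{d_i}{a_i},\qquad \eta=1-\sum_i h_i .$$

Put $\bar d=\max_i d_i$ and $\bar c=\max_i(c_i+c)$, so that $\bar d\le\bar c$. A battery cannot absorb a charge larger than its capacity. For a *level* $Q>0$, we therefore use the clipped quantities

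$$\hat a_i=\min\{a_i,Q\},\qquad \hat h_i=\frac{d_i}{\hat a_i},\qquad \hat\eta=1-\sum_i\hat h_i .$$

Let $A_i(t)$ be the number of charges of region $i$ in slots $0,\dots,t-1$.

**Lemma 1.** *If the WPSN is immortal with capacity $B\le Q$, then $\hat\eta\ge0$ and*

$$A_i(t)-A_i(s)\ge\hat h_i(t-s)-B/\hat a_i\qquad(0\le s\le t). \tag{3}$$

For a deployment with $\eta\ge0$, we define the *base capacity* and the *horizon* by

$$Q_0=\min\Big\{Q>0:\sum_i\frac{d_i}{\min\{a_i,Q\}}\le1\Big\},\qquad P=\lceil Q_0/\bar d\,\rceil. \tag{4}$$

We have $\sum_i d_i\le Q_0\le\max_i a_i$. Lemma 1 with $Q=B$ gives $B^*\ge Q_0$.

The battery condition in [1, Theorems 2 and 3] is

$$\max\Big\{d_i\sum_k x_k,\ \alpha_i\Big\}\le E_{ij}(0)\le B. \tag{5}$$

Its proof relies on [1, Lemma 8], which excludes overflow and counts fractional numbers of charges. No change of scheduling rule can repair the statement.

**Proposition 1.** *Let $N=3$, $\boldsymbol\alpha=(60,60,48)$, $c=1$, $(c_1,c_2,c_3)=(19,14,19)$, and $E_{ij}(0)=B=60$. Then $\mathbf x=(1,1,1)$ has $\eta=0$ and satisfies (5), but it is not sustainable with capacity $60$.*

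## IV. NODE DEPLOYMENT FOR IMMORTAL WSN

By Lemma 1, the optimum of Problem (2) is at least that of

$$\min_{\mathbf x}\ \sum_i x_i\quad\text{s.t.}\quad\sum_i h_i(x_i)\le1. \tag{6}$$

GBD solves Problem (6) [1, Theorem 1]. It starts with one node per region and adds nodes until the constraint holds.

Suppose that GBD adds at least one node, and that the last one goes to region $i$. Since $g(x)/x$ is nonincreasing,

$$\eta<h_i(x_i-1)-h_i(x_i)\le \frac{h_i(x_i)}{x_i-1}.$$

The margin is then smaller than the load of a single region, which is below what the pinwheel density theorems require.

Problem (6) ignores the capacity. When the batteries are small, we use the following deployment instead.

**Lemma 2.** *Suppose that Problem (2) is feasible with optimum $f^*$. A deployment with at most $f^*$ nodes, $\eta\ge0$ and $Q_0\le B$ can be found with $O(N(f^*)^2)$ arithmetic operations and evaluations of $g$.*

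## V. WET SCHEDULING AND NODE ACTIVATION

### A. Problem Solution

Fix a deployment with $\eta\ge0$, and number the regions so that $d_1\ge\dots\ge d_N$. Each region will issue evenly spaced charging requests, and a request of region $i$ may wait $J_i$ slots.

**Algorithm 1** Random-Phase scheduling

*Input:* a level $Q\ge Q_0$, integer delays $0\le J_1\le\dots\le J_N$, and a precision $\kappa\ge1$.

1. If $\hat\eta=0$, set $r_i=\hat h_i$. Otherwise, let $q_i$ be the least power of two with $q_i\ge\kappa i(i+1)/\hat\eta$, and set $r_i=\lceil q_i\hat h_i\rceil/q_i$.
2. Draw $\phi_1,\dots,\phi_N$ independently and uniformly from $[0,1)$. Put $R_i(t)=\lfloor\phi_i+r_it\rfloor$.
3. At the start of slot $t$, region $i$ issues $R_i(t+1)-R_i(t)$ requests with deadline $t+J_i$.
4. The eBS serves a pending request with the earliest deadline by charging its region. If none is pending, it charges region 1.
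5. The nodes of each region are activated in a fixed cyclic order.

The algorithm uses $O(N)$ arithmetic operations per slot. We always have $\sum_i r_i\le1$. When $\hat\eta>0$, the number $q_nr_i$ is an integer for all $i\le n$, and

$$0\le r_i-\hat h_i\le\frac{\hat\eta}{2\kappa},\qquad \sum_i r_i\le1-\hat\eta+\frac{\hat\eta}{\kappa},\qquad q_n\le\frac{4\kappa n^2}{\hat\eta}. \tag{7}$$

An *overload* is a triple of integers $(n,s,t)$ with $1\le n\le N$, $s\ge0$, $t-s>J_n$ and

$$\sum_{i\le n}\big(R_i(t-J_i)-R_i(s)\big)\ge t-s+1. \tag{8}$$

**Lemma 3.** *If there is no overload and $\hat a_i+d_iJ_i+c_i+c\le E_{ij}(0)\le B$ for all $i,j$, then Algorithm 1 makes the WPSN immortal.*

### B. Performance Analysis

For $0\le\epsilon<1$, let

$$I(\epsilon)=\sup_{\lambda>0}\Big(\lambda\epsilon-\ln\frac{\sinh\lambda}{\lambda}\Big), \tag{9}$$

and put $I(1)=\infty$. The function $I$ is a convex increasing bijection from $[0,1)$ to $[0,\infty)$. Since $\sinh\lambda/\lambda\le e^{\lambda^2/6}$, we have $I(\epsilon)\ge3\epsilon^2/2$.

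**Theorem 1.** *Consider a deployment with margin $\eta\ge0$, base capacity $Q_0$ and horizon $P$. Let $0<\epsilon\le1$ satisfy*

$$\eta\ge200P^4e^{-PI(\epsilon)}, \tag{10}$$

*and suppose that*

$$(1+\epsilon)Q_0+3\bar c\le E_{ij}(0)\le B\quad\text{for all }i,j. \tag{11}$$

*Then Algorithm 1, with $Q=Q_0+\bar d$, $J_i=\lfloor\epsilon Q/d_i\rfloor$ and $\kappa=1$, makes the WPSN immortal with probability at least $1/2$. In particular,*

$$Q_0\le B^*\le(1+\epsilon)Q_0+3\bar c.$$

The choice $\epsilon=1$ is always allowed and never fails. For $\eta>0$, an explicit choice satisfying (10) is

$$\epsilon=\min\Big\{1,\sqrt{\tfrac{2}{3P}\ln(200P^4/\eta)}\Big\}.$$

For $\epsilon<1$, the proof gives $O(N^3P/\eta)$ inequalities that certify success. The phases can thus be checked, and redrawn if necessary, before the network starts.

Condition (10) is the best possible up to a polynomial factor in $P$ and a change of $O(1/P)$ in $\epsilon$.

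**Theorem 2.** *Let $P\ge3$ be an integer, $0<\epsilon<1$, and $0\le\eta\le10^{-6}P^{-8}e^{-PI(\epsilon)}$. There is a network with $P$ regions and all $\alpha_i=1$ in which $\mathbf x=(1,\dots,1)$ solves Problem (6), has margin $\eta$, horizon $P$ and $Q_0=1-\eta$, and satisfies*

$$B^*\ge1+\epsilon-7/P.$$

In these networks the threshold in (5) is at most $1+1/P$. It can therefore be too small by a factor arbitrarily close to two.

**Corollary 1.** *Let $\Gamma(P,\eta)$ be the supremum of $B^*/Q_0$ over deployments with one node per region, horizon $P\ge3$ and margin $\eta$. With $I^{-1}(\infty)=1$, uniformly in $0\le\eta<1$,*

$$\Gamma(P,\eta)=1+I^{-1}\Big(\frac{\ln(1/\eta)}{P}\Big)+O\Big(\sqrt{\frac{\ln P}{P}}\Big).$$

At zero margin, $B^*$ can equal $Q_0$, as it does for identical single-node regions. By Theorem 2, it can also be almost $2Q_0$. Hence a comparison with $Q_0$ cannot give an approximation ratio below two. The next theorem compares our algorithm directly with an unknown optimal schedule.

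**Theorem 3.** *Suppose that a deployment is sustainable with capacity $Q$. Let $K=\lfloor2\sqrt{N\ln(2N)}\rfloor$, and suppose that*

$$\Big(\frac32+\frac2N\Big)Q+(K+2)\bar c\le E_{ij}(0)\le B\quad\text{for all }i,j. \tag{12}$$

*Then Algorithm 1, with level $Q$, $J_i=\lceil(\frac12+\frac2N)Q/d_i\rceil+K$ and $\kappa=2N^2$, makes the WPSN immortal with probability at least $1-1/(16N^2)$.*

The algorithm need not know $B^*$, since it can use the largest $Q$ allowed by (12). Recall that $B^*\ge\sum_i d_i$. The ratio is therefore $3/2+o(1)$ as $N\to\infty$ if, for example, $\bar c$ is within a constant factor of the mean of the $d_i$.

### C. Optimality for the Joint Problem

The following theorem replaces [1, Theorem 3].

**Theorem 4.**

*(a) Let $\mathbf x$ be an optimal solution of Problem (6), such as the output of GBD. If the hypotheses of Theorem 1 or Theorem 3 hold for $\mathbf x$, then $\mathbf x$ and Algorithm 1 form an optimal solution of Problem (2) with probability at least $1/2$. If $B<Q_0$, no schedule sustains $\mathbf x$.*

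*(b) Suppose only that Problem (2) is feasible, with optimum $f^*$. The deployment of Lemma 2 has at most $f^*$ nodes. If $0<\epsilon\le1$ satisfies (10) for this deployment, Algorithm 1 makes it immortal with probability at least $1/2$ from full batteries of capacity $(1+\epsilon)B+3\bar c$.*

## VI. NUMERICAL EXAMPLES

Table II evaluates the explicit choice of $\epsilon$ after Theorem 1. The entries are proved bounds, rounded up, and involve no simulation. The gain over the classical factor of two requires a long horizon, but only a very small margin.

**TABLE II.** Sufficient values of the factor $1+\epsilon$ in (11)

| Horizon $P$ | Margin $\eta$ | $1+\epsilon$ |
|---|---|---|
| $10^2$ | $10^{-3}$ | $1.46$ |
| $10^3$ | $10^{-6}$ | $1.18$ |
| $10^4$ | $10^{-9}$ | $1.07$ |

## VII. CONCLUSIONS AND FUTURE WORKS

We replaced the battery condition of [1] by one whose dependence on the margin has the exact exponent. Apart from a few slots of consumption, a battery only slightly above the base capacity suffices unless the margin is exponentially small in the horizon. For any margin, random phases come within a factor of about $3/2$ of the least capacity, up to the additive term in (12).

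We do not know whether $3/2$ can be lowered. The exact power of $P$ in (10) is also open, as is a deterministic construction in time polynomial in $N$, $P$ and $\log(1/\eta)$.

## APPENDIX: PROOFS

We write $\{u\}=u-\lfloor u\rfloor$.

### A. Lemma 1

*Proof:* All energies lie in $[0,B]$, so a charge adds at most $\min\{a_i,B\}\le\hat a_i$ to a node. The mean energy of the nodes in region $i$ also lies in $[0,B]$, and consumption lowers it by $d_i$ per slot. Hence

$$\hat a_i\big(A_i(t)-A_i(s)\big)-d_i(t-s)\ge-B,$$

which is (3). Take $s=0$, sum over $i$, and use $\sum_iA_i(t)=t$. Dividing by $t$ and letting $t\to\infty$ gives $\hat\eta\ge0$. ■

### B. Proposition 1

*Proof:* We have $\mathbf d=(20,15,20)$ and $\mathbf h=(1/3,1/4,5/12)$. Thus $\eta=0$, and the left side of (5) equals $60$ in every region.

Suppose that the network is immortal. Successive charges are then at most $3$ slots apart in region 1, and at most $4$ apart in region 2. By Lemma 1, the functions $D_i(t)=A_i(t)-h_it$ are bounded below. They sum to zero, so they are bounded.

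Between successive charges of region 1, $D_1$ is unchanged if the gap is $3$ and grows by at least $1/3$ otherwise. Hence all but finitely many gaps equal $3$. In the same way, all but finitely many gaps of region 2 equal $4$. Since $3$ and $4$ are coprime, the two regions are eventually charged in the same slot, which is impossible. ■

### C. Lemma 2

*Proof:* Let $\tilde h_i(x)=d_i(x)/\min\{a_i(x),B\}$. Let $\Phi_k(m)$ be the minimum of $\sum_{i\le k}\tilde h_i(x_i)$ over positive integers with sum $m$. Then

$$\Phi_k(m)=\min_{x\ge1}\big(\Phi_{k-1}(m-x)+\tilde h_k(x)\big).$$

Compute these values for increasing $m$ until $\Phi_N(m)\le1$. By Lemma 1, this happens for some $m\le f^*$. The corresponding deployment has $\eta\ge0$ and $Q_0\le B$. ■

### D. Lemma 3

*Proof:* We first apply the usual interval argument for earliest-deadline-first scheduling [2], [14]. Suppose that a request misses its deadline $t-1$. Let $s\ge0$ be the least index such that each slot $s,\dots,t-1$ serves a request with deadline at most $t-1$. If $s>0$, no such request was pending in slot $s-1$. So the $t-s$ served requests and the missed one were all issued in slot $s$ or later.

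Region $i$ issues $R_i(t-J_i)-R_i(s)$ such requests if $J_i<t-s$, and none otherwise. The regions with $J_i<t-s$ form an initial segment $1,\dots,n$, so $(n,s,t)$ is an overload. Hence all deadlines are met.

For $t-s>J_i$, it follows that

$$A_i(t)-A_i(s)\ge R_i(t-J_i)-R_i(s)\ge\hat h_i(t-s-J_i)-1.$$

The inequality between the two outer expressions is trivial for $0\le t-s\le J_i$.

Now fix a node and a slot $t$. Let $s\le t$ be the last slot in which the minimum in (1) equals $B$, or let $s=0$ if there is none. After the charging phase of slot $s$, the node holds at least $E_{ij}(0)$. Nothing overflows in slots $s+1,\dots,t$, so in these slots it receives at least $d_i(t-s-J_i)-\hat a_i$. In slots $s,\dots,t$, it spends at most

$$c(t-s+1)+c_i\lceil(t-s+1)/x_i\rceil\le d_i(t-s)+c_i+c.$$

Therefore $E_{ij}(t+1)\ge E_{ij}(0)-\hat a_i-d_iJ_i-c_i-c\ge0$. ■

### E. Theorem 1

*Proof:* We have $\hat a_i+d_iJ_i+c_i+c\le(1+\epsilon)Q+\bar c\le(1+\epsilon)Q_0+3\bar c$. By Lemma 3, it suffices to bound the probability of an overload.

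*Margin after clipping:* Put $h_i^0=d_i/\min\{a_i,Q_0\}$. Then

$$h_i^0-\hat h_i\ge(1-Q_0/Q)(h_i^0-h_i).$$

Indeed, $\hat h_i=h_i$ if $a_i\le Q$, and otherwise the left side equals $(1-Q_0/Q)h_i^0$. Summing and using $\sum_ih_i^0\le1$ gives $\hat\eta\ge(1-Q_0/Q)\eta\ge\eta/(2P)$. Note also that $Q\ge P\bar d$.

*Consequence of an overload:* Put $L=t-s$. For any parameters of Algorithm 1, inequality (8) can be rewritten as

$$\sum_{i\le n}\Big(\{\phi_i+r_is\}-\{\phi_i+r_i(t-J_i)\}\Big)\ge(L+1)\Big(1-\sum_{i\le n}r_i\Big)+\sum_{i\le n}r_i(J_i+1). \tag{13}$$

We bound the right side in two ways. Since $r_i(J_i+1)\ge\epsilon Q/\hat a_i\ge\epsilon$, it is at least $\epsilon n$. It is also a convex combination of $L+1,J_1+1,\dots,J_n+1$, each of which is at least $\epsilon Q/\bar d\ge\epsilon P$. So it is at least $\epsilon m$, where $m=\max\{n,P\}$.

The left side of (13) is less than $n$, so no overload exists when $\epsilon=1$. Let $\epsilon<1$, in which case $\eta>0$. An overload implies at least one of

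$$\sum_{i\le n}\big(2\{\phi_i+r_is\}-1\big)\ge\epsilon m,\qquad \sum_{i\le n}\big(1-2\{\phi_i+r_i(t-J_i)\}\big)\ge\epsilon m. \tag{14}$$

*Union bound:* For fixed $s$ or $t$, each sum in (14) consists of $n$ independent uniform variables on $[-1,1]$. Since $n\le m$, each event has probability at most

$$\inf_{\lambda>0}e^{-\lambda\epsilon m}(\sinh\lambda/\lambda)^n\le e^{-mI(\epsilon)}.$$

The events are periodic in $s$ and $t$ with period $q_n$. By (7), there are at most $2q_n\le16Pn^2/\eta$ distinct events for each $n$.

Put $\delta=e^{-PI(\epsilon)}$, so that $\delta\le\eta/(200P^4)\le1/200$. Grouping the indices $n$ into the blocks $(k-1)P<n\le kP$, we bound the probability of an overload by

$$\frac{16P}{\eta}\sum_{n\ge1}n^2e^{-\max\{n,P\}I(\epsilon)}\le\frac{16P^4\delta}{\eta}\Big(1+\sum_{k\ge2}k^2\delta^{k-2}\Big)\le\frac{16\cdot6}{200}<\frac12 .$$

■

### F. Theorem 2

We need three lemmas. The first shows that, over some long interval, any immortal schedule follows a fixed set of phases.

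**Lemma 4.** *Suppose that the WPSN is immortal with capacity $B\le Q$. Let $T\ge0$ be an integer and $\gamma>\hat\eta T$. There are a slot $t_0$, reals $\psi_i$, and reals $\gamma_i\ge0$ with $\sum_i\gamma_i\le\gamma$, such that*

$$A_i(t_0+t)\le\psi_i+\hat h_it\qquad(0\le t\le T), \tag{15}$$

$$A_i(t_0+t)\ge\psi_i+\hat h_it-B/\hat a_i-\gamma_i\qquad(t\ge0). \tag{16}$$

*Proof:* Let $D_i(t)=A_i(t)-\hat h_it$ and $\bar D_i(t)=\max_{s\le t}D_i(s)$. By (3),

$$\bar D_i(t)-B/\hat a_i\le D_i(t)\le\bar D_i(t).$$

Since $\sum_iD_i(t)=\hat\eta t$, we get $\sum_i\bar D_i(t)\le\hat\eta t+O(1)$. This sum therefore grows by at most $\gamma$ on some interval $[t_0,t_0+T]$. Take $\gamma_i=\bar D_i(t_0+T)-\bar D_i(t_0)$ and $\psi_i=\bar D_i(t_0+T)+\hat h_it_0$. Both inequalities follow because $\bar D_i$ is nondecreasing. ■

**Lemma 5.** *For $n\ge2$ and $0<\epsilon<1$, the set*

$$G=\Big\{\mathbf u\in[0,1]^n:\sum_iu_i\ge n(1+\epsilon)/2-1\Big\}$$

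*has volume at least $e^{-nI(\epsilon)}/(1+n^2)$.*

*Proof:* Let $S$ be a sum of $n$ independent uniform variables on $[0,1]$, and put $V(\sigma)=\Pr(S\le\sigma)$. By reflection, $G$ has volume $V(\sigma_1)$, where $\sigma_1=n(1-\epsilon)/2+1\in(1,n)$.

The function $V$ is differentiable, with $V(0)=0$ and $V'(\sigma_1)>0$. By the Brunn–Minkowski inequality, $V^{1/n}$ is concave on $[0,\infty)$. Hence $\tau=V'(\sigma_1)/V(\sigma_1)$ satisfies $0<\tau\le n/\sigma_1\le n$. Moreover, $V$ is log-concave, so $V(\sigma)\le V(\sigma_1)e^{\tau(\sigma-\sigma_1)}$. Integration by parts gives

$$\mathbb Ee^{-\tau S}=e^{-\tau n}V(n)+\tau\int_0^ne^{-\tau\sigma}V(\sigma)\,d\sigma\le(1+n^2)e^{-\tau\sigma_1}V(\sigma_1).$$

With $\lambda=\tau/2$, the left side is $(e^{-\lambda}\sinh\lambda/\lambda)^n$, and $\tau\sigma_1\ge\lambda n(1-\epsilon)$. Thus

$$(1+n^2)V(\sigma_1)\ge(e^{-\lambda\epsilon}\sinh\lambda/\lambda)^n\ge e^{-nI(\epsilon)}.$$

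■

The next lemma uses the case of rank two in [12, Theorem 1]: if $n\ge2$ and a subset of $\mathbb F_p^n$ contains a translate of every two-dimensional subspace, then it has at least $(1+(p-1)/p^2)^{-n}p^n$ elements.

**Lemma 6.** *For $n\ge2$ and $0<\epsilon<1$, there are $\boldsymbol\xi\in[0,1)^n$ and an integer $T_1\le2\cdot10^5n^6e^{nI(\epsilon)}$ with the following property. For every $\boldsymbol\theta\in\mathbb R^n$, some integer $0\le k\le T_1$ satisfies*

$$\sum_i\{\theta_i+k\xi_i\}\ge n(1+\epsilon)/2-3/2. \tag{17}$$

*The same property holds for $-\boldsymbol\xi$.*

*Proof:* Choose a prime $p\in[6n,12n]$, and let $G'=(1-3/p)G$. Since $(1-3/p)^n\ge1/2$, Lemma 5 shows that $G'$ has volume $\mu\ge e^{-nI(\epsilon)}/(3n^2)$. Put $T_0=\lceil2/\mu\rceil\le9n^2e^{nI(\epsilon)}$.

*Covering half of a grid:* Draw $\mathbf v,\mathbf w$ independently and uniformly from $[0,1)^n$. Call $\mathbf m\in\mathbb F_p^n$ *missed* if none of the points $\mathbf w+\mathbf m/p+j\mathbf v$, $0\le j<T_0$, lies in $G'$ modulo $1$. These points are uniform and pairwise independent on the torus. By Chebyshev's inequality, $\mathbf m$ is missed with probability at most $1/(T_0\mu)\le1/2$. Fix $\mathbf v,\mathbf w$ for which at most $p^n/2$ points are missed.

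*Covering the whole grid:* We have $(1+(p-1)/p^2)^{-n}\ge e^{-1/6}>1/2$. By [12], there is a two-dimensional subspace none of whose translates consists entirely of missed points. Let $\mathbf u,\mathbf u'\in\{0,\dots,p-1\}^n$ span it.

*Passing to a single progression:* Set

$$\boldsymbol\xi=\frac{\mathbf u}{p}+\frac{\mathbf u'}{p^3}+\frac{\mathbf v}{p^4}\in[0,1)^n,\qquad T_1=p^4T_0\le2\cdot10^5n^6e^{nI(\epsilon)}.$$

Given $\boldsymbol\theta$, choose $\mathbf m\in\mathbb Z^n$ with $\boldsymbol\theta-\mathbf w-\mathbf m/p\in[0,1/p)^n$. There are integers $0\le k_1,k_2<p$ and $0\le j<T_0$ such that

$$\mathbf w+(\mathbf m+k_1\mathbf u+k_2\mathbf u')/p+j\mathbf v$$

is congruent modulo $1$ to a point $\boldsymbol\omega\in G'$. For $k=k_1+p^2k_2+p^4j<T_1$, we have

$$\boldsymbol\theta+k\boldsymbol\xi\equiv\boldsymbol\omega+\Big(\boldsymbol\theta-\mathbf w-\frac{\mathbf m}{p}\Big)+\frac{k_1\mathbf u'}{p^3}+\frac{(k_1+p^2k_2)\mathbf v}{p^4}\pmod1 .$$

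Each of the last three terms lies in $[0,1/p)^n$, and $\boldsymbol\omega\in[0,1-3/p]^n$. So no coordinate wraps around, and the sum in (17) is at least

$$\sum_i\omega_i\ge n(1+\epsilon)/2-1-3n/p\ge n(1+\epsilon)/2-3/2.$$

For $-\boldsymbol\xi$, apply (17) to $\boldsymbol\theta-T_1\boldsymbol\xi$ and replace $k$ by $T_1-k$. ■

*Proof of Theorem 2:* Put $n=P-1$ and $M=2nP$, and take $\boldsymbol\xi,T_1$ from Lemma 6. Define

$$h_i=\frac1P+\frac{\xi_i}{M}\quad(i\le n),\qquad h_P=1-\eta-\sum_{i\le n}h_i .$$

Then $0<1/(2P)-\eta\le h_P\le1/P$, and $Mh_i\equiv\xi_i\pmod1$ for $i\le n$. Set $\alpha_i=1$, $c=\frac12\min_ih_i$ and $c_i=h_i-c$, with any admissible $g$.

The deployment $(1,\dots,1)$ has $a_i=1$, $d_i=h_i$, margin $\eta$ and $Q_0=1-\eta$. It clearly solves Problem (6). Since $1/P\le\bar d<(2n+1)/(2nP)$ and $\eta\le1/(2P)$, we have $n<Q_0/\bar d\le P$. Its horizon is therefore $P$.

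Suppose that it is immortal with capacity $B$. Let $T=MT_1\le4\cdot10^5P^8e^{PI(\epsilon)}$, so that $\eta T<1$. Apply Lemma 4 with $Q=\max\{1,B\}$ and $\gamma=1$, noting that $\hat a_i=1$. By Lemma 6, there are multiples $t_1,t_2\in[0,T]$ of $M$ such that both

$$F_1=\sum_{i\le n}\{\psi_i+h_it_1\}\quad\text{and}\quad F_2=\sum_{i\le n}\{B+\gamma_i-\psi_i-h_it_2\}$$

are at least $n(1+\epsilon)/2-3/2$.

The $A_i$ are integers. For $i\le n$, we may therefore round the right side of (15) down and that of (16) up. Summing over all $P$ regions, with $\Psi=\sum_i\psi_i$, gives

$$t_0+t_1\le\Psi+(1-\eta)t_1-F_1,$$

$$t_0+t_2\ge\Psi+(1-\eta)t_2-PB-1+F_2.$$

Hence $F_1+F_2\le PB+1+\eta T\le PB+2$. It follows that

$$PB\ge(P-1)(1+\epsilon)-5\ge P(1+\epsilon)-7.$$

■

### G. Corollary 1

*Proof:* The class is nonempty, since it contains $P$ identical regions with $a_i=1$ and $d_i=(1-\eta)/P$. The function $I^{-1}$ is concave and vanishes at zero, so it is subadditive. Also, $I^{-1}(y)\le\sqrt{2y/3}$.

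Let $\eta>0$ and $y=\ln(1/\eta)/P$. With one node per region, $\bar c=\bar d\le Q_0/(P-1)$. Theorem 1 then gives

$$\Gamma\le1+I^{-1}\big(y+\ln(200P^4)/P\big)+3/(P-1),$$

and subadditivity yields the upper bound.

Put $y_0=\ln(10^6P^8)/P$. If $y>y_0$, Theorem 2 gives $\Gamma\ge1+I^{-1}(y-y_0)-7/P$. Otherwise, we use $\Gamma\ge1$. In both cases,

$$\Gamma\ge1+I^{-1}(y)-I^{-1}(y_0)-7/P.$$

For $\eta=0$, take $\epsilon=1$ in Theorem 1 and let $\epsilon\to1$ in Theorem 2. ■

### H. Theorem 3

We use McDiarmid's inequality [15]: if changing any one of $n$ independent variables changes $Z$ by at most $1$, then $\Pr(Z\ge\mathbb EZ+u)\le e^{-2u^2/n}$ for $u>0$.

*Proof:* Lemma 1 gives $\hat\eta\ge0$, so $Q\ge Q_0$. Condition (12) implies the energy condition of Lemma 3, and it remains to exclude overloads.

Put $\beta_i=Q/(2\hat a_i)+1/N$. Since $\hat a_i\le Q$,

$$\hat h_i(J_i-K)\ge\beta_i+1/N. \tag{18}$$

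If $\hat\eta>0$, let $H=\lceil1/(2N\hat\eta)\rceil$. Otherwise, let $H$ be any positive integer. Define

$$Z_n(\boldsymbol\phi)=\max_{0\le s<H,\ t\ge s}\Big[\sum_{i\le n}\Big(\lfloor\phi_i+\hat h_it-\beta_i\rfloor-\lfloor\phi_i+\hat h_is\rfloor\Big)-(t-s)\Big].$$

The bracket is an integer at most $n$, so the maximum is attained. The $i$-th summand has period $1$ in $\phi_i$ and takes at most two consecutive values. Thus changing one phase changes $Z_n$ by at most $1$.

*Reflection:* Apply Lemma 4 to an immortal schedule of capacity $Q$, with $T=2(H-1)$ and $\gamma=1/N$. We claim that

$$Z_n(\boldsymbol\phi)+Z_n(\boldsymbol\psi-\boldsymbol\phi)\le0\quad\text{for every }\boldsymbol\phi. \tag{19}$$

Let $(s,t)$ and $(s',t')$ attain the two maxima. We have $\lfloor u+u'\rfloor-1\le\lfloor u\rfloor+\lfloor u'\rfloor\le\lfloor u+u'\rfloor$. So the two $i$-th summands add up to at most

$$\lfloor\psi_i+\hat h_i(t+t')-2\beta_i\rfloor+1-\lfloor\psi_i+\hat h_i(s+s')\rfloor .$$

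Here $s+s'\le T$ and $2\beta_i>Q/\hat a_i+\gamma_i$. By (15), (16) and integrality, this expression is at most

$$A_i(t_0+t+t')-A_i(t_0+s+s').$$

Summed over $i\le n$, these charge counts are at most the number of slots, $(t-s)+(t'-s')$. This proves (19).

Modulo $1$, the vectors $\boldsymbol\phi$ and $\boldsymbol\psi-\boldsymbol\phi$ have the same distribution. Hence $\mathbb EZ_n\le0$, and

$$\Pr(Z_n\ge K+1)\le e^{-2(K+1)^2/N}\le(2N)^{-8}. \tag{20}$$

*Positive clipped margin:* Suppose that $\hat\eta>0$ and that $(n,s,t)$ is an overload. By periodicity, we may assume $s<q_N$. By (7), $1-\sum_ir_i\ge\hat\eta/2$. Inequality (13) then gives $t-s<2N/\hat\eta$.

Write $s=kH+s_1$ with $0\le s_1<H$. Put $t_1=t-kH$ and $\phi_i'=\phi_i+r_ikH$. We have $t_1\le3N/\hat\eta$, so (7) gives $t_1(r_i-\hat h_i)\le1/N$. Together with (18), this yields

$$R_i(s)\ge\lfloor\phi_i'+\hat h_is_1\rfloor,\qquad R_i(t-J_i)\le\lfloor\phi_i'+\hat h_i(t_1-K)-\beta_i\rfloor .$$

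The pair $(s_1,t_1-K)$ is admissible in the definition of $Z_n$, because $t-s>J_n\ge K$. Thus (8) gives $Z_n(\boldsymbol\phi')\ge K+1$.

For fixed $k$, the vector $\boldsymbol\phi'$ is uniform modulo $1$. There are at most $\lceil q_N/H\rceil\le16N^5$ values of $k$, and $N$ values of $n$. By (20), an overload has probability at most

$$16N^6(2N)^{-8}=\frac1{16N^2}.$$

*Zero clipped margin:* Now $r_i=\hat h_i$. The same two floor inequalities, with $k=0$, show that an overload with $s<H$ forces $Z_n(\boldsymbol\phi)\ge K+1$ for some $n$. This has probability at most $N(2N)^{-8}$ for every $H$. Letting $H\to\infty$ completes the proof. ■

### I. Theorem 4

*Proof:* By Lemma 1, every feasible deployment for Problem (2) satisfies the constraint of Problem (6). An optimal solution of Problem (6) that is made immortal is therefore optimal for Problem (2). Part (a) follows from Theorems 1 and 3 and from $B^*\ge Q_0$. Part (b) follows from Lemma 2 and Theorem 1, since the deployment of Lemma 2 has $Q_0\le B$. ■
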